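# The Price of Skipping the Tangent Space in Gradient-Free Federated Learning on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) proposed a gradient-free federated method on compact $d$-dimensional submanifolds of $\mathbb R^D$ that perturbs in the ambient space and never computes a tangent vector. We determine what this simplification costs. The governing quantity is a squared Gaussian width $h\le D$, which we call the bending dimension. Throughout, the reach, smoothness, gradient bound and initial gap are fixed, and the smoothing radius is small.

With $B\gtrsim d\epsilon^{-2}$ samples per round, and at least logarithmically many per client, their unchanged algorithm reaches an $\epsilon$-stationary point in $O(\epsilon^{-2}(1+\sqrt{h/B}))$ rounds. For $\log D\lesssim h\lesssim D$ and $\epsilon^{-2}\le B\lesssim h$, we construct a surface on which this many rounds are necessary for every choice of local updates and step sizes, including exact line search.

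The dependence on $h$ becomes information-theoretic if only the values at projected points are observed. Every randomized algorithm then needs $\Omega(\min\{h\epsilon^{-2},D\})$ exact evaluations on some surface. We match this bound when $d\epsilon^{-2}\log(D/\epsilon)\lesssim h\lesssim\epsilon^2D$.

## 1 Introduction

In federated learning (FL), clients train one model by alternating local computation with communication. When the model lies on a manifold and the losses can only be evaluated, the problem is

$$\min_{x\in\mathcal M}f(x)\triangleq\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)\triangleq\mathbb E_{\xi}F_i(x,\xi),$$

where $\mathcal M\subset\mathbb R^D$ has dimension $d$. We seek an *$\epsilon$-stationary* point, meaning $\|\operatorname{grad}f(x)\|\le\epsilon$.

Most gradient estimators for this problem sample tangent directions. Wang et al. (2025) instead sample $u$ from the unit sphere of $\mathbb R^D$, apply the nearest-point projection $\mathcal P$, and average terms of the form

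$$D\,\frac{F_i(\mathcal P(z+\mu u),\xi)-F_i(z,\xi)}{\mu}\,u.\tag{1}$$

Their theorem uses a step size of order $1/D$ and a variance bound of order $D^2$. It therefore asks for order $D\epsilon^{-2}$ rounds with order $D^2\epsilon^{-2}$ samples each. Tangent estimators need only $O(\epsilon^{-2})$ rounds with $O(d\epsilon^{-2})$ samples each.

When $d\ll D$, the vector (1) is almost entirely normal to $\mathcal M$. How much of the gap can be closed depends on how much normal noise the next projection removes.

### 1.1 Related Works

**Zeroth-order Riemannian optimization and FL.** The bound quoted for tangent estimators is due to Li et al. (2023). With exact values, Taminiau et al. (2026) use $O(d\epsilon^{-2})$ evaluations. The algorithm of Wang et al. builds on the first-order method of Zhang et al. (2024), whose treatment of client drift we follow. Pautrel et al. (2026) obtain intrinsic-dimension rates for private FL by projecting ambient noise onto the tangent space. All these intrinsic bounds use tangent information.

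**Effective dimension and lower bounds.** If a function depends on a hidden $d$-dimensional *linear* projection, a random $d$-dimensional embedding suffices (Z. Wang et al., 2016). Yue et al. (2023) weaken the dimension dependence through global Hessian bounds, which the generally discontinuous function $f\circ\mathcal P$ does not satisfy. Xia and Yuan (2026) prove Euclidean lower bounds jointly in dimension and accuracy. Our hard instances have only two degrees of freedom, and their difficulty comes from the embedding.

**Noisy projections.** Estimates for projected noise commonly assume that the noise is shorter than the reach; see Shen et al. (2025). We need much longer perturbations. Our example adapts the threshold effect for long, twisted signal curves (Shannon, 1949) and the inradius estimate for random polytopes (Gluskin, 1989). Hiding an instance by a random rotation is standard (Carmon et al., 2020).

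### 1.2 Main Contribution

In this summary the reach, smoothness, gradient bound and initial gap are constants, and $\mu$ is small. The lower bounds assume $\log D\lesssim h\lesssim D$.

Firstly, we turn Federer's formula for the reach into a seminorm. Its maximum on the unit sphere is the inverse reach, and its Gaussian mean defines $h$. With $B\gtrsim d\epsilon^{-2}$ samples per round, and at least logarithmically many per client, the algorithm of Wang et al. needs $O(\epsilon^{-2}(1+\sqrt{h/B}))$ rounds (Theorem 4.1). On Stiefel and Grassmann manifolds this is $O(\epsilon^{-2})$.

Secondly, we prove a matching lower bound on a connected surface for $\epsilon^{-2}\le B\lesssim h$ (Theorem 5.1). It covers every method whose server moves along the round's average of (1) and then projects. A weaker bound covers all linear combinations of the sampled directions.

Finally, (1) uses the value at a projected point but never the point itself. For algorithms restricted to such values, we prove a lower bound of $\Omega(\min\{h\epsilon^{-2},D\})$ and an upper bound of $O(h\epsilon^{-2}+d\epsilon^{-4}\log(D/\epsilon))$ exact evaluations (Theorems 5.2 and 5.3).

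## 2 Preliminaries: optimization on manifolds

We write $\Pi_x$ for the orthogonal projector onto $\mathrm T_x\mathcal M$, and $\Pi_x^\perp=I-\Pi_x$. The map $\mathcal P$ is any measurable choice of a nearest point, defined on all of $\mathbb R^D$. The letter $Z$ denotes a standard Gaussian vector. The letters $c,C$ denote positive absolute constants. In hypotheses, $c$ is sufficiently small and $C$ sufficiently large.

**Assumption 2.1.** The manifold $\mathcal M$ is smooth, compact and without boundary, with $d\ge1$. It is $2\gamma$-proximally smooth, that is, its reach is at least $2\gamma$.

For $x,y\in\mathcal M$ and $v\in\mathrm T_x\mathcal M$, this gives

$$\|\Pi_x^\perp(y-x)\|\le\frac{\|y-x\|^2}{4\gamma},\qquad\|\Pi_x-\Pi_y\|_{\rm op}\le\frac{\|x-y\|}{2\gamma},\qquad\|\operatorname{Exp}_xv-x-v\|\le\frac{\|v\|^2}{4\gamma}.\tag{2}$$

The first inequality is equivalent to the reach bound (Federer, 1959, Theorem 4.18). The others follow from the bounds on tangent variation and on the acceleration of geodesics in Boissonnat et al. (2019).

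**Assumption 2.2.** Almost surely, $F_i(\cdot,\xi)$ is $l$-smooth on $\operatorname{conv}\mathcal M$ and $\|\nabla F_i\|\le\chi$ on $\mathcal M$. Moreover, $\mathbb E\operatorname{grad}F_i=\operatorname{grad}f_i$, and the initial point $x_1\in\mathcal M$ satisfies $f(x_1)-\min_{\mathcal M}f\le\Delta$.

Put $L=l+\chi/\gamma$. By (2), each sample loss $F$, and hence each $f_i$ and $f$, satisfies

$$|F(y)-F(x)-\langle\operatorname{grad}F(x),y-x\rangle|\le\tfrac L2\|y-x\|^2,\qquad\|\operatorname{grad}F(x)-\operatorname{grad}F(y)\|\le L\|x-y\|.\tag{3}$$

An instance is *normalized* if both assumptions hold with $\gamma=\chi=l=\Delta=1$.

## 3 Zeroth-Order Estimator and the Bending Dimension

**Definition 3.1.** The *bending seminorm* and the *bending dimension* are

$$\|v\|_{\mathcal M}\triangleq\sup_{x\ne y\in\mathcal M}\frac{2|\langle v,\Pi_x^\perp(y-x)\rangle|}{\|y-x\|^2},\qquad h(\mathcal M)\triangleq\gamma^2\big(\mathbb E\|Z\|_{\mathcal M}\big)^2.$$

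By (2), $\|v\|_{\mathcal M}\le\|v\|/(2\gamma)$, so $h(\mathcal M)\le D/4$.

**Remark 3.1.** On $\operatorname{St}(p,r)$ we have $\Pi_x^\perp(y-x)=-\frac12x(y-x)^\top(y-x)$, whose nuclear norm is $\frac12\|y-x\|^2$. On the Grassmannian of rank-$r$ projectors in $\mathbb R^{p\times p}$, the normal part is $x(y-x)x+(I-x)y(I-x)$, whose nuclear norm is $\|y-x\|^2$. Taking $\gamma=1/2$ and $\gamma=1/4$ respectively gives $\gamma\|v\|_{\mathcal M}\le\|v\|_{\rm op}/2$. In both cases $h(\mathcal M)\le p\le d+1$.

A displacement with small bending seminorm acts almost like its tangent component, however long it is.

**Lemma 3.1.** *Suppose Assumption 2.1 holds. Let $x\in\mathcal M$, $\|\zeta\|_{\mathcal M}\le1/1600$ and $y=\mathcal P(x+\zeta)$. For all $x'\in\mathcal M$ and all $v\in\mathrm T_x\mathcal M$ with $\|v\|\le\gamma/2$,*

$$\|y-x\|^2\le8\|\Pi_{x'}\zeta\|^2+\|x-x'\|^2,\tag{4}$$

$$\|y-x-v\|\le3\|\Pi_x\zeta-v\|+\tfrac14\|v\|.\tag{5}$$

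Next, consider $J$ samples of (1). The client $i_j$ and the point $z_j\in\mathcal M$ may depend on the past, while $(\xi_j,u_j)$ is drawn afresh. We write the $j$-th sample as $a_jw_j$, where $a_j$ is a scalar and $w_j=\sqrt D\,u_j$.

**Lemma 3.2.** *Suppose Assumptions 2.1 and 2.2 hold, and let $b_j=\langle\operatorname{grad}F_{i_j}(z_j,\xi_j),w_j\rangle$. Then $|a_j-b_j|\le3L\mu\sqrt D$. For any orthogonal projector $\Pi$ fixed before the first sample,*

$$\mathbb E\Big\|\Pi\sum_{j\le J}\big(a_jw_j-\operatorname{grad}f_{i_j}(z_j)\big)\Big\|^2\le6J\chi^2\operatorname{rank}\Pi+18J^2(L\mu D)^2.$$

**Lemma 3.3.** *Suppose in addition that $h(\mathcal M)\le h$ and $\mu\le\chi/(LD)$. For every $J'\ge J$, with probability at least $1-3e^{-J'}$,*

$$\Big\|\sum_{j\le J}a_jw_j\Big\|_{\mathcal M}\le C\frac\chi\gamma\big(J'+\sqrt{J'h}\big).$$

## 4 Algorithm and Analysis

### 4.1 The algorithm

In Algorithm 1 of Wang et al., each client takes $\tau$ local steps per round. Let $G_i^{k,t}$ be the average of $m$ samples of (1) at $z_i^{k,t}$. Let $\bar G_i^k$ be its average over $0\le t<\tau$, and $\bar G^k$ the further average over clients. A round uses $B=n\tau m$ samples.

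The correction terms $c_i^k$ sum to zero. With $\tilde\eta=\eta_g\eta\tau$ and $c_i^1=0$, the projected iterates therefore satisfy

$$z_i^{k,t}=\mathcal P\Big(x_k-\eta\sum_{t'<t}(G_i^{k,t'}+c_i^k)\Big),\qquad x_{k+1}=\mathcal P(x_k-\tilde\eta\bar G^k),\qquad c_i^{k+1}=\bar G^k-\bar G_i^k.\tag{6}$$

### 4.2 Algorithm analysis

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold and $h(\mathcal M)\le h$. If*

$$\eta_g=\sqrt n,\qquad\mu\le\frac{\chi}{LD},\qquad\tau m\ge C\log(2nK),\qquad\tilde\eta\le\frac{c}{L+(\chi/\gamma)\sqrt{h/B}},$$

*then*

$$\frac1K\sum_{k=1}^K\mathbb E\|\operatorname{grad}f(x_k)\|^2\le C\Big(\frac{\Delta}{\tilde\eta K}+\frac{\chi^2}K+\frac{d\chi^2}{B}+(L\mu D)^2\Big).$$

**Remark 4.1.** On a normalized instance, take $B\ge Cd\epsilon^{-2}$, $\mu\le c\epsilon/D$ and the largest permitted step. The right side is at most $\epsilon^2$ after

$$K=O\big(\epsilon^{-2}(1+\sqrt{h/B})\big)\tag{7}$$

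rounds. For the manifolds of Remark 3.1, this matches the rounds and batch size quoted for tangent estimators. The displacements may leave the tubular neighborhood, so it matters that $\mathcal P$ returns a global nearest point.

## 5 Lower Bounds

Throughout this section, except in Theorem 5.3, we assume

$$\epsilon\le c,\qquad C\log D\le h\le cD.\tag{8}$$

### 5.1 The hard surfaces

We begin with a curve that has bounded geometry and correlates with every direction.

**Lemma 5.1.** *There are $N\le e^h$ vectors $A_j$ and a smooth closed curve $\Gamma:\mathbb R/N\mathbb Z\to\mathbb R^{D-2}$ with $\|\Gamma\|\equiv1$ such that:*

1. *$\|\Gamma'\|,\|\Gamma''\|\le C$ and $\|\Gamma(\psi)-\Gamma(\tilde\psi)\|\ge c\min\{1,\operatorname{dist}(\psi,\tilde\psi)\}$;*
2. *for each $\psi$, some three of the $A_j$ span a space containing $\Gamma(\psi)$ and $\Gamma'(\psi)$;*
3. *$H(v)\triangleq\max_\psi\langle v,\Gamma(\psi)\rangle\ge c\sqrt{h/D}\,\|v\|$ for all $v$.*

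Set $R=1/(4\epsilon)$. Let $\mathcal C\subset\mathbb R\times[0,1]$ be a smooth simple closed curve with coordinates $(s,q)$. It consists of the *inner side* $[-3R,3R]\times\{0\}$, the *outer side* $[-3R,3R]\times\{1\}$, and two caps of fixed shape in $|s|\ge3R$. For $\vartheta\in\{0,1\}$, define the torus and starting point

$$\mathcal M_\vartheta=\Big\{\Big(s,\ \vartheta q,\ \tfrac{1+q}8\,\Gamma(\psi)\Big):(s,q)\in\mathcal C,\ \psi\in\mathbb R/N\mathbb Z\Big\},\qquad x_1=\big(0,0,\tfrac18\Gamma(0)\big).$$

We split vectors as $\zeta=(\zeta^\flat,\zeta^\sharp)\in\mathbb R^2\times\mathbb R^{D-2}$.

**Lemma 5.2.** *Both surfaces satisfy Assumption 2.1 with an absolute constant $\gamma$, and $h(\mathcal M_\vartheta)\le Ch$. There is a smooth $f$ on $\mathbb R^D$ with $|f|,\|\nabla f\|,\|\nabla^2f\|_{\rm op}\le C$ such that, on either surface, $\|\operatorname{grad}f\|\le C\epsilon$ everywhere and every $\epsilon$-stationary point has $q=0$ and $\big||s|-R\big|\le1$.*

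The outer side shields the inner side. Any step with a large $H(\zeta^\sharp)$ and a comparatively small $\zeta^\flat$ is projected away from it. Such steps can reach a stationary point only by a long walk along the inner side.

**Lemma 5.3.**

*(a) On $\mathcal M_0$, if $\mathcal P(x_1+\zeta)$ is $\epsilon$-stationary, then $\|\zeta^\flat\|\ge R-1$ and $H(\zeta^\sharp)\le1/2$.*

*(b) On $\mathcal M_1$, let $x_{k+1}=\mathcal P(x_k+\zeta_k)$, where $\|\zeta_k^\flat\|\le\delta_kH(\zeta_k^\sharp)$ and $0\le\delta_k\le1/16$ for $k\le K$. If one of $x_1,\dots,x_{K+1}$ is $\epsilon$-stationary, then $\sum_{k\le K}\delta_k\ge(R-1)/9$.*

### 5.2 Communication rounds

An *ambient method* draws $B$ samples of (1) per round, at arbitrary adaptively chosen points of $\mathcal M$. It then sets $x_{k+1}=\mathcal P(x_k+\zeta_k)$. It may choose $\zeta_k$ after seeing the samples, with full knowledge of the instance.

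**Theorem 5.1.** *Under (8), there is a normalized instance with identical clients, on a connected surface with $h(\mathcal M)\le Ch$, with the following property. For every ambient method, with probability at least $0.9$, none of $x_1,\dots,x_{K+1}$ is $\epsilon$-stationary in either of these cases.*

*(a) Each $\zeta_k$ is a scalar multiple of the round's average $\bar G^k$, and*

$$\mu\le\epsilon/D,\qquad\epsilon^{-2}\le B\le ch,\qquad K\le c\,\epsilon^{-2}\sqrt{h/B}.$$

*(b) Each $\zeta_k$ lies in the span of all directions sampled so far, $\mu$ is arbitrary, and*

$$KB\le ch\min\{1,(K\epsilon)^{-2}\}.$$

**Remark 5.1.** Part (a) includes (6) and matches (7) for $C\epsilon^{-2}\le B\le ch$. Taking $h\asymp D$ shows that a factor $\sqrt{D/B}$ is unavoidable under the assumptions of Wang et al., even for $d=2$.

Part (b) covers momentum and variance reduction applied to the estimates; we do not claim that it is tight. Neither part covers steps built from tangent projections or from differences of projected points.

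### 5.3 Hidden projections

Those two ways around Theorem 5.1 require access to the geometry. Suppose instead that the projection happens inside the black box, as when a simulator repairs its input before scoring it. A *blind algorithm* knows $x_1,D,d,h,\epsilon$ and queries exact values of $\phi=f\circ\mathcal P$ anywhere in $\mathbb R^D$. It succeeds if it outputs $y$ such that $\mathcal P(y)$ is $\epsilon$-stationary.

**Theorem 5.2.** *Under (8), every randomized blind algorithm with at most $c\min\{h\epsilon^{-2},D\}$ queries fails with probability at least $0.9$ on some normalized instance with $d=2$ and $h(\mathcal M)\le Ch$. This holds even if the instance is known up to an orthogonal transformation fixing $x_1$.*

For the upper bound, start at $y_1=x_1$. At step $k$, draw $B$ standard Gaussian vectors $w_j$ and compute $a_j=(\phi(y_k+\mu w_j)-\phi(y_k))/\mu$. Output $y_k$ if $\|a\|\le\epsilon\sqrt B/2$. Otherwise set

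$$y_{k+1}=y_k-\frac{\rho}{\sqrt B\,\|a\|}\sum_{j\le B}a_jw_j.\tag{9}$$

**Theorem 5.3.** *Consider a normalized instance with $h(\mathcal M)\le h$, and let $\epsilon\le1$. For a small absolute constant $\kappa$, set*

$$\rho=\kappa\epsilon,\qquad K=\lceil7/(\rho\epsilon)\rceil,\qquad B=\lceil C(h+dK\log(KD))\rceil.$$

*For all sufficiently small $\mu$, depending on the instance and these parameters, method (9) succeeds within $K$ steps with probability at least $0.9$. These steps use $O(h\epsilon^{-2}+d\epsilon^{-4}\log(D/\epsilon))$ queries.*

**Remark 5.2.** For manifolds of dimension at most $d$, where $d\ge2$, the two bounds meet at $\Theta(h\epsilon^{-2})$ when $d\epsilon^{-2}\log(D/\epsilon)\le h\le\epsilon^2D$. One value of $\mu$ serves all orthogonal copies of an instance, so Theorem 5.2 also applies to algorithms that are told a suitable $\mu$.

## 6 Conclusion

In the parameter ranges above, the bending dimension determines the worst-case cost of ambient perturbations. It multiplies the number of rounds by $1+\sqrt{h/B}$, and it replaces $d$ in the evaluation bound when the projection is hidden. The blind complexity outside the range of Remark 5.2 remains open.

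## References

- J.-D. Boissonnat, A. Lieutier, M. Wintraecken (2019). The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.* 3.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.
- H. Federer (1959). Curvature measures. *Trans. Amer. Math. Soc.* 93.
- E. Gluskin (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.* 64.
- J. Li, K. Balasubramanian, S. Ma (2023). Stochastic zeroth-order Riemannian derivative estimation and optimization. *Math. Oper. Res.* 48.
- T. Pautrel, F. Bouchard, G. Ginolhac, A. Mian, A. Bellet (2026). Projection-based federated learning on compact submanifolds with geometry-independent differential privacy. arXiv:2610.33712.
- C. Shannon (1949). Communication in the presence of noise. *Proc. IRE* 37.
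- Y. Shen, S. Wang, A. Lamy, M. Avagyan, J. Wright (2025). Local averaging accurately distills manifold structure from noisy data. arXiv:2506.18761.
- T. Taminiau, E. Massart, G. Grapiglia (2026). Riemannian optimization with finite-difference gradient approximations. arXiv:2601.08751.
- R. Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
- H. Wang, Z. Pan, C. He, J. Li, B. Jiang (2025). Federated learning on Riemannian manifolds: a gradient-free projection-based approach. arXiv:2507.22855.
- Z. Wang, F. Hutter, M. Zoghi, D. Matheson, N. de Freitas (2016). Bayesian optimization in a billion dimensions via random embeddings. *JAIR* 55.
- Y. Xia, X.-T. Yuan (2026). On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
- P. Yue, L. Yang, C. Fang, Z. Lin (2023). Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753.
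- J. Zhang, J. Hu, A. M.-C. So, M. Johansson (2024). Nonconvex federated learning on compact smooth submanifolds with heterogeneous data. *NeurIPS*.

# Appendix

## A Technical Lemmas

**Lemma A.1.** *If $w$ is uniform on the sphere of radius $\sqrt D$ and $\Pi$ is an orthogonal projector, then*

$$\mathbb E\langle y,w\rangle^4\le3\|y\|^4,\qquad\mathbb Ee^{\langle y,w\rangle}\le e^{\|y\|^2/2},\qquad\mathbb Ee^{\|\Pi w\|^2/4}\le2^{\operatorname{rank}\Pi/2}.$$

*Proof.* Write $Z=(\|Z\|/\sqrt D)w$ with independent factors. By Jensen's inequality, the even moments of the first factor are at least one. So the even moments of $\|\Pi w\|$ are at most those of $\|\Pi Z\|$, and the claims follow from the Gaussian formulas. ∎

**Lemma A.2** (Talagrand's comparison inequality; Vershynin, 2018, Section 8.6). *Suppose $\mathbb Ee^{\langle y,X\rangle}\le e^{\sigma^2\|y\|^2}$ for all $y$. For bounded $T$ and $t\ge0$, with probability at least $1-2e^{-t^2}$,*

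$$\sup_{y\in T}|\langle X,y\rangle|\le C\sigma\Big(\mathbb E\sup_{y\in T}|\langle Z,y\rangle|+t\sup_{y\in T}\|y\|\Big).$$

## B Missing Proofs in Section 3

**Proof of Lemma 3.1.** Since $y$ is at least as close to $x+\zeta$ as $x$ is, $\|y-x\|^2\le2\langle\zeta,y-x\rangle$. Split $\zeta$ into tangent and normal parts at $x'$, and write $y-x=(y-x')-(x-x')$ in the normal term. This gives

$$\begin{aligned}\|y-x\|^2&\le2\|\Pi_{x'}\zeta\|\|y-x\|+\|\zeta\|_{\mathcal M}\big(\|y-x'\|^2+\|x-x'\|^2\big)\\&\le4\|\Pi_{x'}\zeta\|^2+\tfrac14\|y-x\|^2+\tfrac18\big(2\|y-x\|^2+3\|x-x'\|^2\big),\end{aligned}$$

which proves (4). In particular, $\|y-x\|\le3\|\zeta_T\|$, where $\zeta_T=\Pi_x\zeta$.

For every $z\in\mathcal M$,

$$\|z-x-\zeta\|^2=\|z-x-\zeta_T\|^2-2\langle\zeta,\Pi_x^\perp(z-x)\rangle+\|\Pi_x^\perp\zeta\|^2.$$

Comparing $y$ with $y'=\operatorname{Exp}_xv$ yields

$$\|y-x-\zeta_T\|^2\le\|y'-x-\zeta_T\|^2+(9\|\zeta_T\|^2+\|v\|^2)/1600.$$

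By (2), $\|y'-x-v\|\le\|v\|/8$. Hence

$$\|y-x-v\|\le2\|\zeta_T-v\|+\|v\|/8+(3\|\zeta_T\|+\|v\|)/40.$$

Now (5) follows from $\|\zeta_T\|\le\|\zeta_T-v\|+\|v\|$. ∎

**Proof of Lemma 3.2.** Drop the indices, and let $y=\mathcal P(z+\mu u)$ and $g=\operatorname{grad}F(z,\xi)$. The vector $y-z-\mu u$ is normal at $y$ and has length at most $\mu$. Thus $\|y-z\|\le2\mu$, and (2) gives

$$|\langle g,y-z-\mu u\rangle|\le\mu\|(\Pi_z-\Pi_y)g\|\le\chi\mu^2/\gamma.$$

With (3), we obtain $|F(y)-F(z)-\mu\langle g,u\rangle|\le3L\mu^2$, which is the first claim.

The vectors $\Pi(b_jw_j-\operatorname{grad}f_{i_j}(z_j))$ are martingale differences. By Cauchy–Schwarz and Lemma A.1, each has second moment at most $3\chi^2\operatorname{rank}\Pi$. Each remainder $(a_j-b_j)w_j$ has length at most $3L\mu D$. The second claim follows. ∎

**Proof of Lemma 3.3.** Write the $j$-th sample gradient as $\lambda_jv_j$, with $\|v_j\|=1$ and $0\le\lambda_j\le\chi$. Decompose $w_j=t_jv_j+w_j^\perp$ orthogonally. By Lemma A.1 and Markov's inequality, $\sum_jt_j^2\le8J'$ with probability at least $1-e^{-J'}$. Define

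$$X=\sum_{j\le J}\mathbf 1\{t_1^2+\dots+t_j^2\le8J'\}\,\lambda_jt_jw_j^\perp.$$

Given the past, $\xi_j$ and $t_j$, the vector $w_j^\perp$ is uniform on a sphere of radius at most $\sqrt D$ in a space of dimension $D-1$. Its conditional moment generating function at $y$ is therefore at most $e^{\|y\|^2}$. Its coefficient in $X$ is fixed by this conditioning, and the squared coefficients sum to at most $8J'\chi^2$. The exponential supermartingale then gives $\mathbb Ee^{\langle y,X\rangle}\le e^{8J'\chi^2\|y\|^2}$.

Apply Lemma A.2 to the set defining $\|\cdot\|_{\mathcal M}$, with $t=\sqrt{J'}$. With probability at least $1-2e^{-J'}$,

$$\|X\|_{\mathcal M}\le C(\chi/\gamma)\sqrt{J'}\big(\sqrt h+\sqrt{J'}\big).$$

When $\sum_jt_j^2\le8J'$, the difference $\sum_ja_jw_j-X$ has Euclidean length at most $8J'\chi+3J\chi$. Since $\|\cdot\|_{\mathcal M}\le\|\cdot\|/(2\gamma)$, the proof is complete. ∎

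## C Missing Proofs in Section 4

**Proof of Theorem 4.1.**

*Step 1: the displacements have small seminorm.* Apply Lemma 3.3 to the $B$ samples of each round, with $J'=B$. Apply it also to the first $tm$ samples of each client in each round, for $t\le\tau$, with $J'=\tau m$. All these bounds hold on an event $\mathcal E$ whose complement has probability at most $CKn\tau e^{-\tau m}\le1/K$.

We have $\eta/m=\tilde\eta/(\sqrt n\,\tau m)$. So on $\mathcal E$, the vectors $\tilde\eta\bar G^k$ and $\eta\sum_{t'<t}G_i^{k,t'}$ have seminorm at most

$$C\tilde\eta(\chi/\gamma)(1+\sqrt{h/B})\le1/4800.$$

Each displacement in (6) combines at most three such vectors, with coefficients in $[-1,1]$. Hence Lemma 3.1 applies to all of them.

The pathwise inequalities below hold on $\mathcal E$. The symbols $Y_k,Y_k'$ denote nonnegative random variables whose unconditional means are at most $C\Sigma$, where $\Sigma=d\chi^2/B+(L\mu D)^2$.

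*Step 2: descent.* Define

$$g_k=\operatorname{grad}f(x_k),\qquad e_k=\Pi_{x_k}\bar G^k-g_k,\qquad V_k=\frac1{n\tau}\sum_{i,t}\|z_i^{k,t}-x_k\|^2.$$

Inequality (5) with $v=-\tilde\eta g_k$ gives

$$\|x_{k+1}-x_k+\tilde\eta g_k\|\le3\tilde\eta\|e_k\|+\tilde\eta\|g_k\|/4.\tag{10}$$

Since $\tilde\eta L\le c$, inequality (3) implies

$$f(x_{k+1})\le f(x_k)-\tfrac12\tilde\eta\|g_k\|^2+C\tilde\eta\|e_k\|^2.\tag{11}$$

Lemma 3.2 with $\Pi=\Pi_{x_k}$, together with (3), gives

$$\|e_k\|^2\le2L^2V_k+Y_k.\tag{12}$$

*Step 3: client drift.* Let $k\ge2$. In a local displacement, including its correction term, split each estimate into the true gradient at its sampling point and an error.

By Lemma 3.2, the projection of the error part onto $\mathrm T_{x_{k-1}}\mathcal M$ has second moment at most $C\tilde\eta^2\Sigma$. The lemma applies because $x_{k-1}$ is determined before all the samples involved.

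The remaining part is $-\eta$ times a sum of at most $\tau$ terms

$$\operatorname{grad}f_i(z_i^{k,t'})-\frac1\tau\sum_{t''}\operatorname{grad}f_i(z_i^{k-1,t''})+\frac1{n\tau}\sum_{i',t''}\operatorname{grad}f_{i'}(z_{i'}^{k-1,t''}).$$

By (3) and $\eta\tau\le\tilde\eta$, its squared norm, averaged over $i$ and $t$, is at most

$$C\tilde\eta^2\big(\|g_{k-1}\|^2+L^2(V_k+V_{k-1}+\|x_k-x_{k-1}\|^2)\big).$$

Apply (4) with $x'=x_{k-1}$, and bound $\|x_k-x_{k-1}\|$ by (10) and (12). For small $c$,

$$V_k\le\tfrac14(V_k+V_{k-1})+C\tilde\eta^2(\|g_{k-1}\|^2+Y_k').$$

For $k=1$, inequality (4) with $x'=x_1$ gives $V_1\le C\tilde\eta^2(\chi^2+Y_1')$. Summing,

$$\sum_{k\le K}V_k\le C\tilde\eta^2\Big(\chi^2+\sum_{k\le K}(\|g_k\|^2+Y_k')\Big).$$

*Step 4: conclusion.* Sum (11), insert (12) and the last bound, and absorb $C\tilde\eta^2L^2\sum_k\|g_k\|^2$ into the left side. On $\mathcal E$,

$$\sum_{k\le K}\|g_k\|^2\le C\Big(\Delta/\tilde\eta+\chi^2+\sum_{k\le K}(Y_k+Y_k')\Big).$$

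Off $\mathcal E$, the sum is at most $K\chi^2$. Take expectations and divide by $K$. ∎

## D Missing Proofs in Section 5

### D.1 The construction

**Proof of Lemma 5.1.** Let $N=3\lfloor e^h/3\rfloor$, and let $A$ have independent uniform unit columns $A_j$, indexed by $\mathbb Z/N\mathbb Z$. Put $\beta(t)=\exp(-1/(9/4-t^2))$ for $|t|<3/2$, and $\beta(t)=0$ otherwise. Define

$$b(\psi)=(\beta(\psi-j))_j,\qquad\Gamma=Ab/\|Ab\|.$$

At each $\psi$, the vectors $b$ and $b'$ are supported on a common set of at most three indices. This gives property 2.

Since $h\le cD$, spherical concentration gives $|\langle A_i,A_j\rangle|\le1/20$ for all $i\ne j$ with probability at least $0.9$. On this event, $A$ changes the length of every 6-sparse vector by a factor in $[1/2,2]$. As $\|b\|\ge c$, the derivative bounds follow.

The curve $\hat b=b/\|b\|$ is an injective immersion. Indeed, $(\log\beta)''<0$, so the ratio $\beta(\psi-j-1)/\beta(\psi-j)$ has positive derivative on the interval where both terms are positive. These intervals cover the circle.

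Integer shifts permute the coordinates of $\hat b$, and parameters at distance at least 3 have disjoint supports. By compactness, $\hat b$ satisfies the lower bound in property 1 with a constant independent of $N$. This bound passes to $\Gamma$ by the 6-sparse estimate and the inequality $\|\lambda u-\lambda'u'\|\ge\sqrt{\lambda\lambda'}\|u-u'\|$, valid for unit vectors $u,u'$ and $\lambda,\lambda'>0$.

Finally, the $N/3$ points $\Gamma(3j)$ use disjoint triples of columns, so they are independent and uniform on the sphere. Fix a unit vector $v$. Each point has inner product at least $\frac14\sqrt{h/D}$ with $v$ with probability at least $e^{-h/2}$. To see this, represent it as a normalized Gaussian, and require a component of at least $\sqrt h/2$ along $v$ and a remaining squared length of at most $2D$.

The sphere has a net of mesh $\frac18\sqrt{h/D}$ and size at most $(CD)^D$. Thus property 3, with constant $1/8$, fails with probability at most $(CD)^D\exp(-e^{h/2}/4)$. This is below $0.1$ by (8). ∎

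**Proof of Lemma 5.2.** Parametrize $\mathcal M_\vartheta$ by $\Psi(t,\psi)$, where $t$ is arclength on $\mathcal C$. The second derivatives of $\Psi$ are bounded by $C$. The quantities $s$, $q=8\|x^\sharp\|-1$ and $\Gamma=x^\sharp/\|x^\sharp\|$ are $C$-Lipschitz functions of $x\in\mathcal M_\vartheta$. Hence points at parameter distance $\delta$ satisfy $\|y-x\|\ge c\min\{1,\delta\}$, and $\Psi$ is an embedding.

If $\delta\le1$, Taylor's formula gives $\|\Pi_x^\perp(y-x)\|\le C\delta^2\le C\|y-x\|^2$. If $\delta>1$, the same conclusion follows from $\|y-x\|\ge c$. Federer's criterion proves Assumption 2.1.

Each $\Pi_x^\perp(y-x)$ lies in a space spanned by $\mathbb R^2$ and six of the $A_j$. There are at most $N^6$ such spaces, each of dimension at most 8. By (2), $\gamma\|Z\|_{\mathcal M}$ is at most the largest length of a projection of $Z$ onto one of them. Gaussian concentration gives $\gamma\mathbb E\|Z\|_{\mathcal M}\le C\sqrt h$.

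To define the loss, let $\varphi$ equal $\pm10$ at $(\pm R,0)$ and be linear in arclength on the two arcs between these points. Its slopes have magnitude in $[1/R,10/R]$. Smooth the two corners within distance one, keeping $|\varphi'|\le10/R$ and $|\varphi''|\le C$. Extend $\varphi$ to the plane using the nearest-point map of $\mathcal C$ and a cutoff in a tube of fixed width at most $1/4$. Set

$$f(x)=\varphi(s,8\|x^\sharp\|-1),$$

where $s$ is the first coordinate of $x$. This function vanishes for $\|x^\sharp\|\le1/16$, and its derivatives up to order two are bounded by $C$.

The vectors $\partial_t\Psi$ and $\partial_\psi\Psi$ are orthogonal, and $1/8\le\|\partial_t\Psi\|\le\sqrt2$. Therefore $\|\operatorname{grad}f\|=|\varphi'|/\|\partial_t\Psi\|$. This is at most $80/R$ everywhere, and at least $1/(2R)=2\epsilon$ outside the smoothed corners. ∎

**Proof of Lemma 5.3.** Let $x\in\mathcal M_\vartheta$ have parameters $(s_x,q_x)$. Suppose $x+\zeta=(s_y,q_y,v)$ projects to $(s,0,\Gamma(\psi)/8)$ with $|s|<3R$. Optimality in $s$ gives $s=s_y$.

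Compare this point with $(s,\vartheta,\Gamma(\psi^*)/4)$, where $\psi^*$ attains $H(v)$:

$$q_y^2-\tfrac14H(v)+\tfrac1{64}\le(q_y-\vartheta)^2-\tfrac12H(v)+\tfrac1{16}.$$

Since $H(\zeta^\sharp)\le H(v)+\|x^\sharp\|\le H(v)+1/4$, we obtain

$$H(\zeta^\sharp)+8\vartheta q_y\le4\vartheta+\tfrac12.\tag{13}$$

For $\vartheta=0$, this and Lemma 5.2 prove (a).

For $\vartheta=1$, suppose $\|\zeta^\flat\|\le\delta H(\zeta^\sharp)$ with $\delta\le1/16$. Then $q_y\ge q_x-H(\zeta^\sharp)/16$, so (13) gives $H(\zeta^\sharp)/2+8q_x\le9/2$. Both terms are nonnegative. Consequently $q_x<1$ and $|s-s_x|\le9\delta<1$. If $|s|\le2R$, then $|s_x|<3R$, and $x$ must also lie on the inner side.

Now assume $9\sum_k\delta_k<R-1$, and go backward from a stationary iterate. By induction, every earlier iterate has $q=0$ and $0<|s|<2R$. This contradicts $s=0$ at $x_1$. ∎

**Lemma D.1.** *Let $J\le cD$, and let $w_1,\dots,w_J$ be independent and uniform on the sphere of radius $\sqrt D$. Put $S=\sum_j\|w_j^\flat\|^2$. Then $\mathbb ES=2J$ and $\mathbb P(S>4(J+t))\le e^{-t}$. With probability at least $1-Ce^{-cD}$, every $\zeta=\sum_j\alpha_jw_j$ satisfies*

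$$H(\zeta^\sharp)\ge c_0\sqrt h\,\|\alpha\|,\qquad\|\zeta^\flat\|\le\sqrt S\,\|\alpha\|,$$

*where $c_0>0$ is absolute.*

*Proof.* The claims about $S$ follow from isotropy and Lemma A.1. The bound on $\zeta^\flat$ is Cauchy–Schwarz.

Write $w_j=\sqrt D\,Z_j/\|Z_j\|$. With the stated probability, all $\|Z_j\|\le2\sqrt D$, and the Gaussian matrix with columns $Z_j^\sharp$ has least singular value at least $\sqrt D/2$ (Vershynin, 2018, Theorem 4.6.1). Then $\|\zeta^\sharp\|\ge\sqrt D\|\alpha\|/4$, and property 3 of Lemma 5.1 applies. ∎

In the next two proofs, $\gamma,\chi,l,\Delta$ are absolute constants. Dilating space and scaling the losses normalizes the instance. This preserves $h(\mathcal M)$ and changes $\epsilon$ and $\mu$ by absolute factors, which affects only the constants in the arguments.

### D.2 Proof of Theorem 5.1

Use $\mathcal M_1$, and give every client the loss

$$F(x,\xi)=f(x)+\langle\xi,x^\flat\rangle,$$

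where $\xi$ is uniform on the unit circle. The vector $(\partial_t\Psi)^\flat$ has length one and $\|\partial_t\Psi\|^2\le2$. Hence $\mathbb E\|\operatorname{grad}F(x,\xi)\|^2\ge1/4$ at every $x$.

*(a)* Let $a$, $w_j$ and $S$ refer to the samples of round $k$. Define

$$\delta_k=\frac{\|\sum_ja_jw_j^\flat\|}{c_0\sqrt h\,\|a\|}\le\frac{\sqrt S}{c_0\sqrt h},$$

with $\delta_k=0$ if $a=0$. Apply Lemma D.1 with $t$ a small multiple of $h$. Except with probability $Ce^{-ch}$, we have $\delta_k\le1/16$, and every multiple $\zeta$ of $\bar G^k$ satisfies $\|\zeta^\flat\|\le\delta_kH(\zeta^\sharp)$. The hypotheses imply $K\le h$, so this holds in all rounds with probability at least $0.95$.

We next bound $\mathbb E\delta_k$. Use Lemma 3.2 with the projector onto $\mathbb R^2$, together with $\|\operatorname{grad}f\|\le C\epsilon$ and $B\ge\epsilon^{-2}$:

$$\mathbb E\Big\|\sum_ja_jw_j^\flat\Big\|\le C(B\epsilon+\sqrt B+B\mu D)\le CB\epsilon.$$

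Each $b_j^2$ has conditional mean at least $1/4$ and conditional variance at most $C$. Chebyshev's inequality for martingale sums gives $\|b\|^2\ge B/8$, except with probability $C/B$. Since $\|a-b\|\le C\epsilon\sqrt{B/D}$, we then have $\|a\|\ge\sqrt B/4$.

On the exceptional event, use $\delta_k\le C\sqrt{S/h}$ and Cauchy–Schwarz. Altogether,

$$\mathbb E\delta_k\le C\epsilon\sqrt{B/h}+C\sqrt{B/h}\cdot B^{-1/2}\le C\epsilon\sqrt{B/h}.$$

Markov's inequality gives

$$\mathbb P\Big(\sum_{k\le K}\delta_k\ge(R-1)/9\Big)\le CK\epsilon^2\sqrt{B/h}\le0.05.$$

Lemma 5.3(b) completes the proof of (a).

*(b)* Apply Lemma D.1 to all $J=KB$ directions. With probability at least $0.9$, its conclusion holds and $S\le100J$. Every vector in their span then satisfies $\|\zeta^\flat\|\le\delta H(\zeta^\sharp)$ with $\delta=C\sqrt{KB/h}$. The hypothesis gives $\delta\le1/16$ and $K\delta<(R-1)/9$. Apply Lemma 5.3(b). ∎

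### D.3 Proof of Theorem 5.2

Take $\mathcal M_0$ with its loss $f$, and transform them about $x_1$ by a Haar orthogonal matrix $U^\top$. A query $x_1+y$ now returns $\phi(x_1+Uy)$, where $\phi$ belongs to the untransformed instance. We may reveal the whole vector $Uy$ and count the output as one more query. Let $J$ be the resulting query budget.

Condition on the algorithm's randomness and on the past. If a query has a nonzero component orthogonal to the earlier queries, the normalized image of that component is uniform on the unit sphere orthogonal to the earlier images. If it has none, supply an extra orthogonal query for free.

Thus all the images, including that of the output, lie in a uniformly distributed $J$-dimensional subspace. This subspace has the law of the span in Lemma D.1. With probability at least $0.9$, all its vectors satisfy

$$\|\zeta^\flat\|\le C\sqrt{J/h}\,H(\zeta^\sharp).$$

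By Lemma 5.3(a), success would then imply $R-1\le C\sqrt{J/h}$. This is false for $J\le ch\epsilon^{-2}$. Averaging over $U$ gives a fixed instance on which the algorithm fails with probability at least $0.9$. ∎

### D.4 Proof of Theorem 5.3

Write $x_k=\mathcal P(y_k)$ and $\nu_k=y_k-x_k$, which is normal at $x_k$. Call $y_k$ *regular* if $\|\nu_k\|_{\mathcal M}\le1/3200$.

*Step 1: the oracle at a regular point.* For $\nu$ normal at $x$ and any $z\in\mathcal M$,

$$\|x+\nu-z\|^2\ge\|\nu\|^2+(1-\|\nu\|_{\mathcal M})\|z-x\|^2.$$

So a regular $y_k$ has a unique and nondegenerate nearest point. Compactness and the implicit function theorem make $\mathcal P$ smooth near $y_k$. The same inequality shows that $\mathcal P$ is locally constant in normal directions, so $\nabla\phi(y_k)$ is tangent at $x_k$.

Apply (5) with $\zeta=\nu_k+v$ and let the tangent vector $v$ tend to zero. This gives

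$$\|\nabla\phi(y_k)-\operatorname{grad}f(x_k)\|\le\tfrac14\|\operatorname{grad}f(x_k)\|.\tag{14}$$

We first analyze the ideal run, in which $a_j=\langle\nabla\phi(y_k),w_j\rangle$.

*Step 2: descent.* Let $v_k$ be the unit direction of $\nabla\phi(y_k)$, or any unit tangent vector if this gradient vanishes. Put $t_j=\langle v_k,w_j\rangle$. The component of $\sum_jt_jw_j/\|t\|$ orthogonal to $v_k$ is standard Gaussian in $v_k^\perp$. Adding an independent Gaussian component along $v_k$ produces a standard Gaussian $Z_k$, independent of the past. The step is

$$\zeta_k=-\rho\big(\lambda_kv_k+Z_k/\sqrt B\big),\qquad\lambda_k=\big(\|t\|-\langle Z_k,v_k\rangle\big)/\sqrt B.$$

If the run stops or becomes irregular, extend $Z_1,\dots,Z_K$ with fresh Gaussians.

By Gaussian concentration, Markov's inequality and the choice of $B$, the following hold with probability at least $0.97$:

$$\big|\|t\|/\sqrt B-1\big|\le0.01,\qquad\|\Pi_{x_k}Z_k\|\le0.01\sqrt B,\qquad\|Z_k\|_{\mathcal M}\le\sqrt B,\qquad\|Z_k\|\le100K\sqrt D.$$

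They hold at every step $k\le K$ up to which the run is regular, and we work on this event. By (14), stopping implies $\|\operatorname{grad}f(x_k)\|<3\epsilon/4$, and continuing implies $\|\operatorname{grad}f(x_k)\|\ge\epsilon/3$.

For small $\kappa$ we have $\|\nu_k+\zeta_k\|_{\mathcal M}\le1/1600$. Since $\|\Pi_{x_k}\zeta_k+\rho v_k\|\le0.03\rho$, inequality (5) gives

$$\|x_{k+1}-x_k+\rho v_k\|\le0.34\rho.$$

By (14), the cosine between $v_k$ and $\operatorname{grad}f(x_k)$ is at least $0.96$. Hence $\|x_{k+1}-x_k\|\le2\rho$, and (3) yields

$$f(x_{k+1})\le f(x_k)-\rho\epsilon/5+4\rho^2\le f(x_k)-\rho\epsilon/6.$$

A run that stays regular therefore stops successfully within $K$ steps.

*Step 3: the run stays regular.* We use induction, starting from $\nu_1=0$. We have

$$\nu_{k+1}=\Pi_{x_{k+1}}^\perp(\nu_k+\zeta_k+x_k-x_{k+1}).$$

By (2), this differs from $\Pi_{x_{k+1}}^\perp(\nu_k-\rho Z_k/\sqrt B)$ by at most $3\rho^2$ in Euclidean norm. Projectors are Euclidean contractions, so unrolling gives

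$$\|\nu_{k+1}\|_{\mathcal M}\le\frac\rho{\sqrt B}\Big\|\sum_{j\le k}\Pi_{x_{k+1}}^\perp\cdots\Pi_{x_{j+1}}^\perp Z_j\Big\|_{\mathcal M}+2K\rho^2.\tag{15}$$

The path depends on the noise, so we bound this sum uniformly over paths. Let $\sigma=1/(100K^3D)$, and fix a maximal $\sigma$-separated subset of $\mathcal M$ containing $x_1$. Round the path to this set. By (2), the sum in (15) changes by at most one. Consecutive rounded points are within distance $1/4$.

Also by (2), $\Pi_x$ shrinks distances by at most a factor two among points of $\mathcal M$ within $1/4$ of $x$. That neighborhood thus contains at most $(C/\sigma)^d$ points of the set. There are therefore $e^{O(dK\log(KD))}$ possible rounded paths of at most $K$ steps.

For each fixed path, the sum is a centered Gaussian with covariance at most $KI$. Its seminorm has mean at most $\sqrt{Kh}$, and exceeds $\sqrt K(\sqrt h+u)$ with probability at most $e^{-2u^2}$. By a union bound and the choice of $B$, all these seminorms are at most $\sqrt{KB}$ with probability at least $0.99$.

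Since $K\rho^2\le8\kappa$, inequality (15) now gives

$$\|\nu_{k+1}\|_{\mathcal M}\le2\rho\sqrt K+2K\rho^2\le C\sqrt\kappa\le1/3200.$$

This closes the induction, and the ideal run succeeds with probability at least $0.96$.

*Step 4: finite differences.* On this success event, $\phi$ is continuously differentiable near every iterate, and ties in the stopping test have probability zero. As $\mu\to0$, the actual run with the same vectors $w_j$ therefore converges to the ideal run and eventually stops at the same step. Its output is eventually successful, because the ideal output has Riemannian gradient norm below $3\epsilon/4$. Fatou's lemma gives success probability at least $0.9$ for all sufficiently small $\mu$. The number of queries is at most $K(B+1)$. ∎
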